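\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\hG}{\widehat{G}}

\title{\bf A Short Proof of the Oracle Properties in Neyman-Pearson Multi-class Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Neyman-Pearson (NP) multi-class classification, one minimizes a weighted error while holding the error rates of selected classes below prescribed levels. Tian and Feng proposed two dual algorithms for this problem and proved that they have the NP oracle properties. We give one short proof for both algorithms, with the same rates under the same assumptions. It rests on two observations. First, the region assigned to one of $K$ classes is cut out by $K-1$ nested families of sets, so the reflection principle can replace VC theory, chaining and vector contraction. Second, the error of the empirical dual function grows at most linearly in the multiplier, so one inequality locates its maximizer, whether or not the function is concave. The lower bounds on the tolerance parameter and the finiteness of the search range turn out to be unnecessary. We also reprove the accompanying characterization of strong duality, obtaining the optimal multiplier from a lattice inequality instead of an iterative construction.
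\end{abstract}

\noindent{\it Keywords: Neyman-Pearson paradigm, cost-sensitive learning, oracle properties, duality, reflection principle.}

\section{Introduction}\label{sec:intro}

\subsection{Asymmetric errors and the Neyman-Pearson paradigm}

The mistakes of a classifier are seldom equally harmful. A triage rule, for example, should miss few urgent cases even if this makes it less accurate on routine ones. The Neyman-Pearson (NP) paradigm expresses such requirements as constraints. Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,K\}$, where $\mathcal X\subseteq\mathbb R^p$. For a measurable classifier $\phi$, let $R_k(\phi)=\Pr(\phi(X)\ne k\mid Y=k)$. Given weights $w_k\ge0$ summing to one, a set of classes $\A$ and levels $\alpha_k\in[0,1]$, the NP multi-class classification (NPMC) problem is
\begin{equation}\label{eq:npmc}
\min_\phi\ J(\phi)=\sum_{k=1}^K w_kR_k(\phi)
\qquad\text{s.t.}\qquad R_k(\phi)\le\alpha_k,\quad k\in\A .
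\end{equation}

The binary case has a long history. Cannon et al.\ (2002) and Scott and Nowak (2005) analyzed empirical risk minimization, and Tong (2013) studied plug-in rules. With several constraints, \eqref{eq:npmc} may have no feasible classifier at all. Tian and Feng (2025), henceforth TF, handled this case through the Lagrangian dual, and theirs is the work closest to ours. Narasimhan et al.\ (2022) gave consistent algorithms for general constraints on the confusion matrix. Chamon et al.\ (2023) and Rahimi et al.\ (2026) studied empirical duals for non-convex losses. Chzhen et al.\ (2025) analyzed randomized classifiers obtained from a smoothed dual. More recently, Zhang et al.\ (2026) carried the approach of TF over to noisy labels under a density ratio model. These works concern other procedures or models, and we know of no other proof of TF's guarantees in their original generality.

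\subsection{Cost-sensitive learning}

Let $P$ be the law of $(X,Y)$, and write $Pg=\int g\,dP$. Put
\[
\pi_k=P(Y=k)>0,\qquad \eta_k(x)=P(Y=k\mid X=x),\qquad f_k=\eta_k/\pi_k,
\]
so that $1-R_k(\phi)=P[f_k\one\{\phi=k\}]$. Multipliers range over $\Lambda=\{\lambda\in[0,\infty)^K:\lambda_k=0\text{ for }k\notin\A\}$. For $\lambda\in\Lambda$ we always write
\[
a=w+\lambda,\qquad \ell(\lambda)=1+\sum_{k\in\A}\lambda_k(1-\alpha_k).
\]
Note that $\|a\|_1=1+\|\lambda\|_1$. The Lagrangian and the dual function of \eqref{eq:npmc} are
\begin{align}
L(\lambda,\phi)&=J(\phi)+\sum_{k\in\A}\lambda_k\bigl(R_k(\phi)-\alpha_k\bigr)=\ell(\lambda)-P[a_\phi f_\phi],\label{eq:L}\\
G(\lambda)&=\min_\phi L(\lambda,\phi)=\ell(\lambda)-P\bigl[\max_k a_kf_k\bigr].\label{eq:G}
\end{align}
The function $G$ is concave and continuous. The minimizers of $L(\lambda,\cdot)$ are exactly the classifiers that almost surely select a largest \emph{score} $a_kf_k(x)$. We call them the \emph{cost-sensitive (CS) classifiers for $\lambda$}. The one that resolves ties by the smallest index is denoted by $\phi_\lambda$.

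\subsection{Multi-class NP oracle properties}\label{sec:oracle}

TF ask two things of an algorithm as the sample size $n$ grows.
\begin{enumerate}[(i)]
\item If \eqref{eq:npmc} has a solution $\phi^*$, the output $\hat\phi$ should satisfy $R_k(\hat\phi)\le\alpha_k+O_P(\epsilon_n)$ for $k\in\A$ and $J(\hat\phi)\le J(\phi^*)+O_P(\epsilon_n)$, for some $\epsilon_n\to0$.
\item If \eqref{eq:npmc} is infeasible, the algorithm should say so with probability tending to one.
\end{enumerate}
Their main result, Theorems 2 and 3 of their paper, establishes these properties with tail bounds for two algorithms. Our purpose is to prove that result more simply. We also give a short proof of the remaining theorem of their main text, which characterizes strong duality.

\subsection{Organization}

Section \ref{sec:method} recalls the algorithms. Section \ref{sec:theory} states the theorems and compares our proofs with earlier ones, and Section \ref{sec:disc} concludes. The supplement at the end contains two lemmas and all proofs. No result of TF is used.

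\subsection{Notations}

We write $P_k$ for the law of $X$ given $Y=k$, and $P_n$ for the empirical measure of an i.i.d.\ sample $Z_i=(X_i,Y_i)$, $i\le n$. In $Pg$ and $P_kg$, a data-dependent function $g$ is held fixed. With independent uniform signs $\varepsilon_i$, the Rademacher complexity of a function class $\mathcal F$ is
\[
\Rad(\mathcal F)=\E\sup_{g\in\mathcal F}\Bigl|\frac1n\sum_{i=1}^n\varepsilon_ig(Z_i)\Bigr|.
\]
As usual, such suprema are taken to be measurable. The symbols $\vee$ and $\wedge$ denote maximum and minimum, coordinatewise for vectors. Positive constants $c,C$ may change from line to line. They may depend on the problem \eqref{eq:npmc} and on the quantities in the assumptions, but not on $n$ or on the accuracy parameters $\tau,r,s$.

\section{Methodology}\label{sec:method}

Both algorithms of TF start from estimates $\hat\eta_k:\mathcal X\to[0,1]$ and class frequencies $\hat\pi_k$. Put $\hat f_k=\hat\eta_k/\hat\pi_k$, and let $\hat\phi_\lambda(x)$ be the smallest index maximizing $a_k\hat f_k(x)$. Each algorithm forms an estimate $\hG$ of $G$ and searches the region $\Lambda_R=\{\lambda\in\Lambda:\|\lambda\|_\infty\le R\}$. Given a tolerance $\delta\ge0$, it reports infeasibility if $\sup_{\Lambda_R}\hG>1+\delta$. Otherwise it reports feasibility and returns $\hat\phi=\hat\phi_{\hat\lambda}$, where $\hat\lambda$ maximizes $\hG$ over $\Lambda_R$.

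To avoid questions of existence, we allow any $\hat\lambda\in\Lambda_R$ with $\hG(\hat\lambda)\ge\sup_{\Lambda_R}\hG-1/n$. If a class is absent from a sample, the output may be arbitrary.

\subsection{The first algorithm: NPMC-CX}

Here $\hat\eta$, $\hat\pi$ and $P_n$ come from the same sample, $R=\infty$, and
\begin{equation}\label{eq:CX}
\hG(\lambda)=\ell(\lambda)-P_n\bigl[\max_k a_k\hat f_k\bigr].
\end{equation}

\subsection{The second algorithm: NPMC-ER}

Here $\hat\eta$ and $\hat\pi$ come from a second sample of size $n$, independent of $P_n$, and
\begin{equation}\label{eq:ER}
\hG(\lambda)=\ell(\lambda)-\sum_{k=1}^K a_k\,\frac{P_n\bigl(Y=k,\ \hat\phi_\lambda(X)=k\bigr)}{P_n(Y=k)} .
\end{equation}
This function need not be concave, which is why TF take $R$ finite. We allow $0<R\le\infty$.

\section{Theory}\label{sec:theory}

The five assumptions below are those of TF, with their numbering.

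\subsection{Strong duality and feasibility}

\begin{assumption}[Strong duality]\label{as:dual}
We have $\inf\{J(\phi):\phi\text{ feasible}\}=\sup_\Lambda G$, where $\inf\emptyset=+\infty$. If \eqref{eq:npmc} is feasible, both extrema are attained.
\end{assumption}

Under this assumption, any solution $\phi^*$ of \eqref{eq:npmc} and any maximizer $\lambda^*$ of $G$ satisfy $L(\lambda^*,\phi^*)\le J(\phi^*)=G(\lambda^*)$. Hence
\begin{equation}\label{eq:saddle}
\phi^*\text{ is a CS classifier for }\lambda^*.
\end{equation}

\begin{theorem}[Conditions for strong duality]\label{thm:dual}
Suppose that the law of $X$ has no atoms, as is the case when every $P_k$ has a Lebesgue density.
\begin{enumerate}[(i)]
\item If \eqref{eq:npmc} is feasible, Assumption \ref{as:dual} holds if and only if some $\lambda^\circ\in\Lambda$ has a feasible CS classifier.
\item If \eqref{eq:npmc} is infeasible, Assumption \ref{as:dual} holds, that is, $\sup_\Lambda G=+\infty$.
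\end{enumerate}
\end{theorem}

\begin{remark}
This is Theorem 1 of TF. They state (ii) under a lower bound on $\eta_k$, as an equivalence with the condition that no CS classifier is feasible. That condition is automatic for an infeasible problem. In (i), ties may be resolved in any way, as in their proof. The ``only if'' part needs this freedom. For example, let $K=2$, $P_1=P_2$, $\A=\{1,2\}$ and $w_k=\alpha_k=1/2$. Splitting $\mathcal X$ into halves is feasible with $J=G(0)=1/2$, but every $\phi_\lambda$ is constant and thus infeasible.
\end{remark}

\subsection{Analysis on NPMC-CX and NPMC-ER}

\begin{assumption}[Model consistency]\label{as:cons}
$e_n:=\max_k\E\,P|\hat\eta_k-\eta_k|\to0$.
\end{assumption}

\begin{assumption}[Strict concavity]\label{as:conc}
The function $G$ has a unique maximizer $\lambda^*$ in $\Lambda$. As a function of $(\lambda_k)_{k\in\A}$, it is twice continuously differentiable at $\lambda^*$, with negative definite Hessian.
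\end{assumption}

\begin{assumption}[Rademacher classes]\label{as:rad}
The estimate $\hat\eta$ belongs to a non-random class $\mathcal M$ of maps $g:\mathcal X\to[0,1]^K$, and $C_{\rm Rad}(n):=\max_k\Rad\{g_k:g\in\mathcal M\}\to0$.
\end{assumption}

\begin{assumption}[Margin condition]\label{as:margin}
Put $a^*=w+\lambda^*$ and $m_k=a_k^*f_k-\max_{j\ne k}a_j^*f_j$. For some $\gamma>0$, we have $\max_kP_k(|m_k|\le t)\le Ct^\gamma$ for all sufficiently small $t\ge0$.
\end{assumption}

\begin{theorem}[Multi-class NP oracle properties]\label{thm:main}
Let Assumptions \ref{as:dual} and \ref{as:cons} hold. For NPMC-CX, let Assumption \ref{as:rad} hold too, and put $\rho_n=C_{\rm Rad}(n)$. For NPMC-ER, put $\rho_n=0$.
\begin{enumerate}[(i)]
\item Suppose that \eqref{eq:npmc} is feasible, Assumptions \ref{as:conc} and \ref{as:margin} hold, and $R\ge\|\lambda^*\|_\infty$. Let $\phi^*$ be any solution. There are constants $c,C$, independent of $\delta$ and $R$, such that the following holds for all $\tau\in(0,1]$ with $\tau\ge C\rho_n^{\gamma/2}$. With probability at least
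\[
1-C\exp\{-cn\tau^{4/\gamma}\}-C\tau^{-\frac{2\vee(1+\gamma)}{\gamma}}e_n,
\]
the algorithm reports feasibility and $\max_k|R_k(\hat\phi)-R_k(\phi^*)|\le\tau$.
\item Suppose that \eqref{eq:npmc} is infeasible and, for NPMC-ER, that $\sup_{\Lambda_R}G>1+\delta$. Then the algorithm reports infeasibility with probability at least $1-C\exp\{-cn\}-Ce_n$. For NPMC-CX, the constants are independent of $\delta$. For NPMC-ER, the constants for one pair $(\delta,R)$ also serve for every smaller $\delta$ and larger $R$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains Theorems 2 and 3 of TF. The tail bounds are the same. Their results require $\tau$ to exceed a suitable constant multiple of $(C_{\rm Rad}(n)+e_n)^{\gamma/2}$ for NPMC-CX, and of $n^{-\gamma/4}$ for NPMC-ER. They also require lower bounds on $\delta$ and, for NPMC-ER, a finite $R$. The properties in Section \ref{sec:oracle} follow, with their rate, by taking $\tau$ to be a large multiple of
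\[
\epsilon_n=n^{-\gamma/4}+e_n^{\gamma/(2\vee(1+\gamma))}+\rho_n^{\gamma/2}.
\]
\end{remark}

\subsection{Comparison with earlier proofs}

We keep TF's outline for Theorem \ref{thm:main}: compare $\hG$ with $G$, deduce that $\hat\lambda$ is near $\lambda^*$, and apply the margin condition. The plug-in estimates and the margin step are essentially theirs, in the tradition of Audibert and Tsybakov (2007). The simplifications are as follows.
\begin{itemize}
\item \emph{Uniformity in $\lambda$.} For NPMC-CX, TF apply the vector contraction inequality of Maurer (2016) to a class indexed jointly by the multiplier, the model and the class proportions. For NPMC-ER, they pass through Sauer's lemma, a VC dimension bound, covering numbers and Dudley's entropy integral. Here one reflection argument, Lemma \ref{lem:reflect}, provides the uniformity for both algorithms.
\item \emph{Locating $\hat\lambda$.} TF control $\hG-G$ on bounded sets. They then confine $\hat\lambda$ by the concavity of $\hG$ on nested balls for one algorithm, and by the finite search range for the other. Our bound holds on all of $\Lambda$, and the single inequality \eqref{eq:locate} replaces both arguments.
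\item \emph{Strong duality.} TF adjust the multipliers one constraint at a time, with separate constructions for feasible and infeasible problems. We close the duality gap by separation in both cases, and obtain a maximizer from the lattice inequality \eqref{eq:lattice}.
\end{itemize}

The underlying devices are classical. The reflection step is L\'evy's inequality for random vectors (Ledoux and Talagrand, 1991, Chapter 2). Maximal inequalities for multi-indexed sums, obtained one coordinate at a time, go back to Wichura (1969) and Paranjape and Park (1973). The resulting deviation bound is a variant of that of Kiefer and Wolfowitz (1958). Convexity of the set of error vectors is due to Dvoretzky et al.\ (1951), and we prove it by the extreme point method of Lindenstrauss (1966). Its use to close duality gaps is familiar in constrained learning (Chamon et al., 2023; Rahimi et al., 2026). The lattice argument follows Topkis (1978), and L\'eger and Sylvestre (2025) use the same principle for the duals of optimal transport problems.

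\section{Discussions}\label{sec:disc}

\subsection{Summary}

The two algorithms differ only in how one verifies the bound $|\hG(\lambda)-G(\lambda)|\le Cs(1+\|\lambda\|_1)$ for small $s$. The rest of the proof is common to both. Assumption \ref{as:rad} enters only to bound the in-sample error $P_n|\hat\eta_k-\eta_k|$. If Markov's inequality is used at that point instead, Theorem \ref{thm:main} holds for NPMC-CX without Assumption \ref{as:rad}, with $\rho_n=0$ and with $e_n$ replaced by $e_n+\max_k\E\,P_n|\hat\eta_k-\eta_k|$.

\subsection{Future research directions}

We have not treated the extensions in the supplement of TF, such as constraints on individual entries of the confusion matrix. There a comparison between two classes involves several independent coefficients, so the sets in Lemma \ref{lem:reflect} are no longer nested. An equally elementary argument for that setting would be of interest.

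\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.}, 35:608--633.
\item Cannon, A., Howse, J., Hush, D., and Scovel, C. (2002). Learning with the Neyman-Pearson and min-max criteria. Technical report, Los Alamos National Laboratory.
\item Chamon, L. F. O., Paternain, S., Calvo-Fullana, M., and Ribeiro, A. (2023). Constrained learning with non-convex losses. \emph{IEEE Trans. Inform. Theory}, 69:1739--1760.
\item Chzhen, E., Hebiri, M., and Taturyan, G. (2025). Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246.
\item Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. \emph{Pacific J. Math.}, 1:59--74.
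\item Kiefer, J. and Wolfowitz, J. (1958). On the deviations of the empiric distribution function of vector chance variables. \emph{Trans. Amer. Math. Soc.}, 87:173--186.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item L\'eger, F. and Sylvestre, M. (2025). A synthetic approach to comparison principles for variational problems, with applications to optimal transport. arXiv:2506.18884.
\item Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. \emph{J. Math. Mech.}, 15:971--972.
\item Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}, pages 3--17. Springer.
\item Narasimhan, H., Ramaswamy, H. G., Tavker, S. K., Khurana, D., Netrapalli, P., and Agarwal, S. (2022). Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695.
\item Paranjape, S. R. and Park, C. (1973). Laws of iterated logarithm of multiparameter Wiener processes. \emph{J. Multivariate Anal.}, 3:132--136.
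\item Rahimi, H., Pougkakiotis, S., and Kalogerias, D. (2026). Constrained learning with universally learnable concept classes. arXiv:2608.08414.
\item Scott, C. and Nowak, R. (2005). A Neyman-Pearson approach to statistical learning. \emph{IEEE Trans. Inform. Theory}, 51:3806--3819.
\item Tian, Y. and Feng, Y. (2025). Neyman-Pearson multi-class classification via cost-sensitive learning. \emph{J. Amer. Statist. Assoc.}, 120. arXiv:2111.04597, first posted November 2021.
\item Tong, X. (2013). A plug-in approach to Neyman-Pearson classification. \emph{J. Mach. Learn. Res.}, 14:3011--3040.
\item Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26:305--321.
\item Wainwright, M. J. (2019). \emph{High-Dimensional Statistics}. Cambridge University Press.
\item Wichura, M. J. (1969). Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. \emph{Ann. Math. Statist.}, 40:681--687.
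\item Zhang, Q., Tian, Q., and Li, P. (2026). Neyman-Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623.
\end{list}}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Technical Lemmas}

Besides the inequalities of Markov and Hoeffding, the proof of Theorem \ref{thm:main} quotes two textbook facts.
\begin{itemize}
\item[(F1)] (Wainwright, 2019, Theorem 4.10.) If $\mathcal F$ is a class of $[0,1]$-valued functions and $s>0$, then $\sup_{g\in\mathcal F}|(P_n-P)g|\le2\Rad(\mathcal F)+s$ with probability at least $1-e^{-ns^2/2}$.
\item[(F2)] (Ledoux and Talagrand, 1991, Theorem 4.12.) If $T\subset\mathbb R^n$ is bounded and the functions $\chi_i:\mathbb R\to\mathbb R$ are $1$-Lipschitz with $\chi_i(0)=0$, then $\E\sup_{t\in T}|\sum_i\varepsilon_i\chi_i(t_i)|\le2\,\E\sup_{t\in T}|\sum_i\varepsilon_it_i|$.
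\end{itemize}

\begin{lemma}\label{lem:reflect}
Fix measurable functions $h_1,\dots,h_K:\mathcal X\to[0,\infty)$ and $v(x,y)\in[0,1]$. Let $\psi_a(x)$ be the smallest index maximizing $a_jh_j(x)$. Then, for every $k$,
\[
\Rad\bigl\{v\,\one\{\psi_a=k\}:a\in[0,\infty)^K\bigr\}\le2^{K-1}n^{-1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:dev}
Consider either algorithm, with $\rho_n$ as in Theorem \ref{thm:main}, and put $\xi=\sum_k|\hat\eta_k-\eta_k|$. Let $s>0$ satisfy $\rho_n\le s\le\frac12\min_k\pi_k$. With probability at least $1-Ce^{-ns^2/2}-Ke_n/s$,
\begin{align}
\max_k|\hat f_k(x)-f_k(x)|&\le C\bigl(s+\xi(x)\bigr)&&\text{for all }x\in\mathcal X,\label{eq:f}\\
|\hG(\lambda)-G(\lambda)|&\le Cs\bigl(1+\|\lambda\|_1\bigr)&&\text{for all }\lambda\in\Lambda.\label{eq:dev}
\end{align}
\end{lemma}

\section{Proofs}

\subsection{Proof of lemmas}

\subsubsection{Proof of Lemma \ref{lem:reflect}}

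Let $T\subset\mathbb R^n$ be finite, and let $\mathcal S$ be a family of subsets of $\{1,\dots,n\}$ that is nested, that is, totally ordered by inclusion. We claim that
\begin{equation}\label{eq:levy}
\E\max_{t\in T,\,S\in\mathcal S}\Bigl|\sum_{i\in S}\varepsilon_it_i\Bigr|\le2\,\E\max_{t\in T}\Bigl|\sum_{i=1}^n\varepsilon_it_i\Bigr|.
\end{equation}
Renumber the indices so that each $S$ is an initial segment, and put $W_m=(\sum_{i\le m}\varepsilon_it_i)_{t\in T}$. Suppose that $m$ is the first index with $\|W_m\|_\infty>u$. Reversing all signs after $m$ preserves this property and turns $W_n$ into $2W_m-W_n$. These two vectors average to $W_m$, so one of them has norm greater than $u$. Hence $\Pr(\max_m\|W_m\|_\infty>u)\le2\Pr(\|W_n\|_\infty>u)$, and integration over $u\ge0$ gives \eqref{eq:levy}.

The set $\{\psi_a=k\}$ is the intersection of the $K-1$ sets
\[
\{a_kh_k>a_jh_j\}\quad(j<k),\qquad\{a_kh_k\ge a_jh_j\}\quad(j>k).
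\]
For each $j$, these sets are nested as $a$ varies. Indeed, a set of the first kind is empty if $a_k=0$, and otherwise shrinks as $a_j/a_k$ grows. A set of the second kind is the complement of one of the first kind with $j$ and $k$ exchanged.

Now condition on the sample. Start from the single vector $t=(v(Z_i))_{i\le n}$, for which $\E|\sum_i\varepsilon_it_i|\le\sqrt n$. Apply \eqref{eq:levy} once for each $j\ne k$, each time replacing $T$ by $\{t\one_S:t\in T,\,S\in\mathcal S\}$. This gives the bound $2^{K-1}\sqrt n$, and we divide by $n$. \qed

\subsubsection{Proof of Lemma \ref{lem:dev}}

We may assume $s\ge n^{-1/2}$, since otherwise the probability bound is vacuous. By the inequalities of Markov and Hoeffding, we may also assume that $P\xi\le s$ and that every class frequency, in either sample, is within $s$ of its $\pi_k$. Then $\hat\pi_k\ge\pi_k/2$, and \eqref{eq:f} follows from
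\[
|\hat f_k-f_k|\le\frac{|\hat\eta_k-\eta_k|}{\hat\pi_k}+\frac{|\hat\pi_k-\pi_k|}{\hat\pi_k\pi_k}.
\]
Consequently,
\begin{equation}\label{eq:score}
\max_k|a_k\hat f_k-a_kf_k|\le C\|a\|_1(s+\xi)\qquad\text{for all }\lambda\in\Lambda.
\end{equation}
Below we use (F1) at most $2K$ times, each time discarding an event of probability at most $e^{-ns^2/2}$.

\emph{NPMC-CX.} By (F2) with $\chi_i(t)=|t-\eta_k(X_i)|-\eta_k(X_i)$, the class $\{|g_k-\eta_k|:g\in\mathcal M\}$ has Rademacher complexity at most $2\rho_n+n^{-1/2}\le3s$. So (F1) gives $P_n\xi\le P\xi+Cs\le Cs$. By \eqref{eq:score}, replacing $\hat f$ by $f$ in \eqref{eq:CX} changes $\hG(\lambda)$ by at most $Cs\|a\|_1$. The result differs from $G(\lambda)$ by
\[
(P-P_n)\max_ka_kf_k=\sum_k\frac{a_k}{\pi_k}\,(P-P_n)\bigl[\eta_k\one\{\phi_\lambda=k\}\bigr].
\]
By (F1) and Lemma \ref{lem:reflect} with $h=f$ and $v=\eta_k$, this is at most $Cs\|a\|_1$ in absolute value, simultaneously for all $\lambda$.

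\emph{NPMC-ER.} Condition on the second sample, and apply (F1) and Lemma \ref{lem:reflect} with $h=\hat f$ and $v=\one\{y=k\}$. For all $\lambda$, the numerators in \eqref{eq:ER} are then within $Cs$ of their values under $P$. So are the denominators, which are at least $\pi_k/2$. Hence $|\hG(\lambda)-L(\lambda,\hat\phi_\lambda)|\le Cs\|a\|_1$. Since $\hat\phi_\lambda$ maximizes the estimated scores, \eqref{eq:score} also gives
\[
0\le L(\lambda,\hat\phi_\lambda)-G(\lambda)\le2P\bigl[\max_k|a_k\hat f_k-a_kf_k|\bigr]\le Cs\|a\|_1 .
\]
In both cases \eqref{eq:dev} follows, because $\|a\|_1=1+\|\lambda\|_1$. \qed

\subsection{Proof of theorems}

The two proofs are independent of each other.

\subsubsection{Proof of Theorem \ref{thm:dual}}

\underline{Step 1}: \emph{The set of error vectors $(R_k(\phi))_{k\le K}$ is convex and compact.} The measurable maps $q$ from $\mathcal X$ to the probability simplex form a bounded closed convex, hence weakly compact, subset of $L^2(P)^K$. The map $q\mapsto(1-P[q_kf_k])_{k\le K}$ is affine and weakly continuous, so its image is convex and compact. By the Krein-Milman theorem, each nonempty fiber has an extreme point $q$. It suffices to show that $q(X)$ is almost surely a vertex of the simplex, since $q$ is then a classifier.

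If not, there are $j\ne l$, $\theta>0$ and a set $B$ of positive probability on which $q_j,q_l\ge\theta$. Split $B$ into three parts of positive probability. Two homogeneous linear equations in three unknowns have a nonzero solution. So there is a function $h\ne0$, constant on each part and zero off $B$, with $P[hf_j]=P[hf_l]=0$ and $|h|\le\theta$. Replacing $(q_j,q_l)$ by $(q_j\pm h,q_l\mp h)$ gives two points of the fiber with midpoint $q$, a contradiction.

\underline{Step 2}: \emph{There is no duality gap.} Let $J^*\le+\infty$ be the value of \eqref{eq:npmc}. By Step 1 it is attained when finite, and by \eqref{eq:L} we have $G\le J^*$. For any real $u<J^*$, the vectors $\bigl(J(\phi)-u,\,(R_k(\phi)-\alpha_k)_{k\in\A}\bigr)$ form a convex compact set that misses the nonpositive orthant. By strict separation, some linear form with nonnegative coefficients is positive on this set. By compactness it stays positive if its first coefficient is slightly increased, so we can normalize that coefficient to be $1$. The other coefficients give $\lambda\in\Lambda$ with $L(\lambda,\phi)>u$ for all $\phi$. Thus $\sup_\Lambda G=J^*$, which proves (ii).

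\underline{Step 3}: \emph{Attainment of the dual.} The ``only if'' part of (i) is \eqref{eq:saddle}. Conversely, let $\phi^\circ$ be a feasible CS classifier for $\lambda^\circ$, and let $\lambda\in\Lambda$. By feasibility, $L(\cdot,\phi^\circ)$ is nonincreasing in each coordinate, so
\[
G(\lambda\vee\lambda^\circ)\le L(\lambda\vee\lambda^\circ,\phi^\circ)\le L(\lambda^\circ,\phi^\circ)=G(\lambda^\circ).
\]
All $y,z\in\mathbb R^K$ satisfy $\max_k(y_k\vee z_k)+\max_k(y_k\wedge z_k)\le\max_ky_k+\max_kz_k$. Applying this to the scores for $\lambda$ and $\lambda^\circ$ in \eqref{eq:G}, and using that $\ell$ is affine, we get
\begin{equation}\label{eq:lattice}
G(\lambda\wedge\lambda^\circ)\ge G(\lambda)+G(\lambda^\circ)-G(\lambda\vee\lambda^\circ)\ge G(\lambda).
\end{equation}
So $G$ attains its supremum on the compact box $\{\lambda\in\Lambda:\lambda\le\lambda^\circ\}$. Together with Step 2, this gives Assumption \ref{as:dual}. \qed

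\subsubsection{Proof of Theorem \ref{thm:main}}

For $t\ge1$ we have $w+t\lambda\le t(w+\lambda)$, so \eqref{eq:G} gives
\begin{equation}\label{eq:scale}
G(t\lambda)-1\ge t\,\bigl(G(\lambda)-1\bigr).
\end{equation}
For the same reason, the function $\hG$ in \eqref{eq:CX} also satisfies \eqref{eq:scale}.

\medskip\noindent(i) Put $r=c_0\tau^{1/\gamma}$, where $c_0\in(0,1]$ is a sufficiently small constant. The constants in Steps 1--3 do not depend on $c_0$. The condition on $\tau$ is taken to be $\tau\ge c_0^{-\gamma}\rho_n^{\gamma/2}$, which says that $r^2\ge\rho_n$. By Lemma \ref{lem:dev} and Markov's inequality, we have \eqref{eq:f} and \eqref{eq:dev} with $s=r^2$, and also $P\xi\le r^{1+\gamma}$, outside an event of probability at most
\[
Ce^{-nr^4/2}+K\bigl(r^{-2}+r^{-1-\gamma}\bigr)e_n .
\]
This has the asserted size. We may assume $nr^4\ge1$, as the bound is otherwise vacuous, and then $1/n\le r^2$. The rest of the proof is deterministic.

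\underline{Step 1}: \emph{The multiplier.} For $\lambda\in\Lambda$, write $d=\|\lambda-\lambda^*\|_1$. Optimality of $\lambda^*$ gives $\nabla G(\lambda^*)^T(\lambda-\lambda^*)\le0$. By Taylor's formula and Assumption \ref{as:conc}, we therefore have $G(\lambda^*)-G(\lambda)\ge cd^2$ for $d$ up to some $d_0>0$. Concavity of $G$ then gives $G(\lambda^*)-G(\lambda)\ge cd_0d$ for $d\ge d_0$. Combining these bounds with \eqref{eq:dev}, we see that every $\lambda$ with $\hG(\lambda)\ge\hG(\lambda^*)-1/n$ satisfies
\begin{equation}\label{eq:locate}
\frac{c\,d^2}{1+d}\ \le\ G(\lambda^*)-G(\lambda)\ \le\ Cr^2(1+d).
\end{equation}
Thus $d/(1+d)\le Cr$. Since $r\le c_0$ is small, it follows that $d\le Cr$.

\underline{Step 2}: \emph{The report.} We have $G(\lambda^*)<1$. Otherwise \eqref{eq:scale} would give $G(2\lambda^*)\ge G(\lambda^*)$, and so $\lambda^*=0$ by uniqueness, whereas $G(0)\le1-\max_kw_k<1$. By Step 1 and \eqref{eq:dev}, every $\lambda$ with $\hG(\lambda)\ge\hG(\lambda^*)$ satisfies $\hG(\lambda)\le G(\lambda^*)+Cr^2\le1$ for small $c_0$. So $\sup_\Lambda\hG\le1$, and the algorithm reports feasibility. Since $\lambda^*\in\Lambda_R$, Step 1 applies to $\hat\lambda$ and gives $\|\hat\lambda-\lambda^*\|_1\le Cr$.

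\underline{Step 3}: \emph{The error rates.} Put $\hat a=w+\hat\lambda$. On the set $\{\xi\le r\}$, Step 2 and \eqref{eq:f} give
\[
|\hat a_j\hat f_j-a_j^*f_j|\le\hat a_j|\hat f_j-f_j|+|\hat\lambda_j-\lambda_j^*|/\pi_j\le C_1r\qquad\text{for all }j.
\]
By \eqref{eq:saddle}, almost everywhere on this set both $\hat\phi$ and $\phi^*$ select $k$ if $m_k>2C_1r$, and neither does if $m_k<-2C_1r$. Assumption \ref{as:margin} and Markov's inequality now yield, for every $k$,
\[
|R_k(\hat\phi)-R_k(\phi^*)|\le P_k(|m_k|\le2C_1r)+P_k(\xi>r)\le Cr^\gamma+\frac{P\xi}{\pi_kr}\le Cr^\gamma .
\]
The right side equals $Cc_0^\gamma\tau$, which is at most $\tau$ for small $c_0$.

\medskip\noindent(ii) For NPMC-CX, \eqref{eq:scale} shows that $\sup_\Lambda\hG>1$ implies $\sup_\Lambda\hG=\infty$. The report therefore does not depend on $\delta$, and we may take $\delta=0$. Moreover, $\sup_\Lambda G=\infty$ by Assumption \ref{as:dual}. So for either algorithm we can fix $\lambda^\circ\in\Lambda_R$ with $G(\lambda^\circ)>1+\delta$. The same point serves for every smaller $\delta$ and larger $R$.

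Fix $s\in(0,\frac12\min_k\pi_k]$ so small that the right side of \eqref{eq:dev} at $\lambda^\circ$ is less than $G(\lambda^\circ)-1-\delta$. For all but finitely many $n$ we have $\rho_n\le s$. For those $n$, Lemma \ref{lem:dev} gives $\hG(\lambda^\circ)>1+\delta$, and hence a report of infeasibility, with probability at least $1-Ce^{-ns^2/2}-Ke_n/s$. Enlarging $C$ covers the remaining $n$. \qed

\end{document}
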